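\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A sharp criterion for approximate flocking\\ with nonlinear navigational feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A swarm that follows a maneuvering virtual leader receives energy from it and need not stay together. Dykhovychnyi and Panchenko \cite{dp} obtained a bounded absorbing set for such a swarm when the navigational feedback forces are bounded perturbations of linear ones. We remove this restriction. For radial, locally Lipschitz feedback forces of non-decreasing magnitude, we prove that a bounded absorbing set, common to all target trajectories with a given acceleration bound, exists if and only if the limiting magnitudes of the position feedback and of the velocity feedback both exceed the mass of an agent times that bound. The criterion allows saturation, dead zones and arbitrary growth, and involves neither the number $N$ of agents nor the strength of their interactions. For bounded perturbations of linear forces, we also bound the deviations of every agent explicitly. The bounds are $O(N)$ in general and $O(N^{1/3})$ if the viscous weight is positive on the closed range of the conservative force, in place of the earlier order $N^{3/2}$. In the latter case the exponent $1/3$ is optimal for the positions.
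\end{abstract}

\section{Introduction}

Groups of animals and robots can move coherently even though each member interacts only with its close neighbors \cite{vicsek}. In robotic applications, the group usually has to travel along a prescribed route as well. In the model of Olfati-Saber \cite{os}, the route is represented by a virtual leader, and every agent is steered by two linear \textit{navigational feedback forces}, one reacting to its position error and the other to its velocity error. Linearity separates the motion of the center of mass from the motion about it, and the latter has a non-increasing energy.

Actual propulsion is not linear. Its thrust is limited, and it may be switched off near the target to save the battery. Dykhovychnyi and Panchenko \cite{dp} introduced a model with nonlinear navigational feedback, in which the agents interact through the short-range conservative and viscous forces of dissipative particle dynamics \cite{hk}. Here the center of mass no longer separates, and an accelerating leader can increase the energy. Their main result \cite[Theorem 3]{dp} gives an absorbing ball when the leader's acceleration is bounded and both feedback forces are \textit{approximately linear}, that is, differ from linear forces by bounded functions. This leaves two questions. The first is what happens for other forces, since approximate linearity excludes every saturated force and every power law but one. The second is how large the flock can be, since the bounds in \cite{dp} grow like $N^{3/2}$ with the number $N$ of agents and blow up near critical damping.

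As far as we know, neither question has been answered. Su, Wang and Lin \cite{swl} track a leader of variable velocity by supplying its acceleration to the agents. Han, La and Dinh \cite{han} design a particular bounded flocking protocol together with a Lyapunov-like function for it. Shu and Tadmor \cite{st} bound the support of aligning flocks in confining potentials, without repulsion or time-dependent forcing. Much more is known for a single forced oscillator. Explicit ultimate bounds go back to Loud \cite{loud}, and the optimal constants for the linear scalar equation can be found in \cite{gggh}. Necessary and sufficient conditions of Landesman--Lazer type, which compare the limits of a nonlinearity with the forcing, were given for scalar equations by Frederickson and Lazer \cite{fl} in the case of nonlinear damping, and by Ahmad \cite{ahmad} and Ortega \cite{ortega} in the case of a nonlinear restoring force. Haraux \cite{haraux} treats equations in Hilbert space with a linear restoring operator, under coercivity and growth conditions on the damping. In a swarm with saturated feedback, both forces are bounded at once, and the interactions may be far stronger than either.

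Our contributions are the following.

\begin{itemize}
\item {\bf Criterion for flocking:} Let the two feedback forces be radial and locally Lipschitz, with non-decreasing magnitudes that tend to $k_\infty$ and $p_\infty$, finite or not. Let $M$ be the mass of an agent. We prove that a bounded absorbing set common to all leaders with acceleration at most $C_l$ exists if and only if
\[
\min\{k_\infty,p_\infty\}>MC_l
\]
(Theorem \ref{thm:main}). The system then has a compact attractor, also in the presence of sufficiently small disturbances acting on individual agents. This covers every feedback law allowed in the model of \cite{dp}.

\item {\bf Size of the flock:} For approximately linear forces we give explicit bounds on the position and velocity deviations of each agent, valid for every damping ratio (Theorem \ref{thm:bounds}). They are always $O(N)$. They are $O(N^{1/3})$ if the viscous weight is positive up to and including the cut-off distance of the conservative force.

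\item {\bf Optimality:} For linear feedback and repulsive interactions, we show that the exponent $1/3$ cannot be lowered for the positions, and that the term due to the leader's acceleration has the best possible coefficient. If the repulsion reaches farther than the viscosity, velocity deviations of order $N^{1/2}$ occur for large even $N$ (Theorem \ref{thm:lower}).
\end{itemize}

The criterion is proved without constructing a Lyapunov function. We split a state of high energy into distant clusters, as in concentration-compactness arguments \cite{lions}, and show that each distant cluster eventually falls toward the leader like a single agent. This argument does not give an explicit radius. The explicit bounds come from a discrete analogue of mass concentration comparison for the porous medium equation \cite{vazquez}, whose Barenblatt solution explains the exponent $1/3$. We do not use the estimates of \cite{dp}, whose constants need a correction (Remark \ref{rem:constants}).

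Section \ref{sec:model} describes the model. Section \ref{sec:clusters} studies clusters that are far from the leader. The criterion is proved in Section \ref{sec:criterion}, and the explicit bounds and their optimality in Section \ref{sec:size}.

\section{Model of collective motion}
\label{sec:model}

We consider $N\ge1$ agents of mass $M>0$ in $\R^d$, $d\ge2$. Let $x_i$ and $w_i$ be the position and the velocity of the $i$-th agent relative to the virtual leader. Put $x_{ij}=x_i-x_j$, $w_{ij}=w_i-w_j$, $X=(x_1,\dots,x_N)$ and $W=(w_1,\dots,w_N)$. In these coordinates the model of \cite{dp} reads
\begin{equation}
\label{eq:model}
\begin{aligned}
\dot x_i&=w_i,\\
M\dot w_i&=\sum_{j\ne i}\bigl(f^C_{ij}+f^D_{ij}\bigr)+u^P(x_i)+u^V(w_i)-Mf^L(t)+f^R_i(t).
\end{aligned}
\end{equation}
Here $f^L$ is the acceleration of the leader, and $f_i^R$ is a disturbance, such as a realization of a bounded random force. The following assumption is in force throughout.

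\begin{assumption}
\label{as:inputs}
The inputs $f^L$ and $f_i^R$ are measurable, with $\abs{f^L(t)}\le C_l$ and $\abs{f^R_i(t)}\le C_r$ for given constants $C_l,C_r\ge0$.
\end{assumption}

We call such inputs \textit{admissible}. The basic model corresponds to $C_r=0$. Solutions are locally absolutely continuous, and relations involving their derivatives are understood to hold almost everywhere. We write $s_+=\max\{s,0\}$.

\subsection{Ambient forces}

The conservative and the viscous pair forces are
\[
f^C_{ij}=Aw_C(\abs{x_{ij}})x_{ij},\qquad f^D_{ij}=-a_{ij}w_{ij},\qquad a_{ij}=Bw_D(\abs{x_{ij}}),
\]
where $A,B>0$. The weights $w_C:[0,\infty)\to[-1,1]$ and $w_D:[0,\infty)\to[0,1]$ are Lipschitz and vanish on $[r_C,\infty)$ and $[r_D,\infty)$, respectively, with $r_C,r_D>0$. Since $w_C$ may change sign, both the repulsive forces of \cite{dp} and the attractive/repulsive forces of \cite{os} are included. The conservative forces derive from the bounded potential
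\[
U(X)=\sum_{i<j}\phi(\abs{x_{ij}}),\qquad \phi(s)=A\int_s^\infty \sigma w_C(\sigma)\,d\sigma .
\]

\subsection{Self-propulsion forces}

The position alignment force $u^P$ and the velocity alignment force $u^V$ are locally Lipschitz maps from $\R^d$ to $\R^d$. For a function $q:[0,\infty)\to[0,\infty)$ with $q(0)=0$, let
\[
F_q(y)=q(\abs y)\frac{y}{\abs y},\qquad F_q(0)=0.
\]
In Sections \ref{sec:clusters} and \ref{sec:criterion} we work under the next assumption.

\begin{assumption}
\label{as:monotone}
$u^P=-F_k$ and $u^V=-F_p$, where $k$ and $p$ are locally Lipschitz and non-decreasing, and $k(0)=p(0)=0$.
\end{assumption}

We denote by $k_\infty,p_\infty\in[0,\infty]$ the limits of $k$ and $p$ at infinity. All forces in \cite[Section 2.2]{dp} are of this form, with the gains and the activation thresholds absorbed into $k$ and $p$.

\subsection{Energy and flocking}

Under Assumption \ref{as:monotone}, define the energy
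\[
E=\frac M2\abs W^2+U(X)+\sum_i\Phi(x_i),\qquad \Phi(x)=\int_0^{\abs x}k(s)\,ds .
\]
It is bounded from below, and its sublevel sets are bounded if $k_\infty>0$. Along a solution,
\begin{equation}
\label{eq:energy}
\dot E=-D-\sum_i p(\abs{w_i})\abs{w_i}+\sum_i w_i\cdot(f_i^R-Mf^L),\qquad D=\sum_{i<j}a_{ij}\abs{w_{ij}}^2 .
\end{equation}
In particular $\dot E\le C(1+E-\inf E)$, so solutions exist for all $t\ge0$.

\begin{definition}
A set $\mathcal B\subseteq\R^{2Nd}$ is \textbf{absorbing} if for every bounded set $\mathcal B_0$ there is a time $T$ such that, for all admissible inputs, the solutions starting in $\mathcal B_0$ lie in $\mathcal B$ for $t\ge T$. The group exhibits \textbf{uniform approximate flocking} if a bounded absorbing set exists.
\end{definition}

This is the approximate flocking of \cite{dp}, with bounds common to all initial states and all admissible inputs.

\section{Distant clusters}
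\label{sec:clusters}

If $k_\infty<\infty$, a cluster of $m$ agents located far from the leader in the direction of a unit vector $\nu$ feels an almost constant position alignment force. This leads to the limit system
\begin{equation}
\label{eq:cluster}
\dot y_i=w_i,\qquad
M\dot w_i=\sum_{j\ne i}\bigl(f^C_{ij}+f^D_{ij}\bigr)-k_\infty\nu-F_p(w_i)-Mf^L(t),\qquad 1\le i\le m,
\end{equation}
where the pair forces are evaluated at the positions $Y=(y_1,\dots,y_m)$. Its energy is
\[
H=\frac M2\sum_i\abs{w_i}^2+U(Y)+k_\infty\sum_i\nu\cdot y_i .
\]
Since $F_p$ is nonlinear, internal oscillations of the cluster can produce a net force on its center of mass. We have to show that this force cannot hold the cluster away from the leader. We use the radial case of the Baillon--Haddad inequality \cite{bh}.

\begin{lemma}
\label{lem:bh}
Let $q$ be non-decreasing with $q(0)=0$, and let $v,w\in\R^d$. Then $(v-w)\cdot(F_q(v)-F_q(w))\ge0$. If $q$ is also $L$-Lipschitz, then
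\[
\abs{F_q(v)-F_q(w)}^2\le L\,(v-w)\cdot(F_q(v)-F_q(w)),
\]
and in particular $F_q$ is $L$-Lipschitz.
\end{lemma}
\begin{proof}
The computation is given in Appendix \ref{app:bh}.
\end{proof}

\begin{lemma}
\label{lem:fall}
Suppose that $MC_l<k_\infty<\infty$ and $MC_l<p_\infty$. Then $H(t)\to-\infty$ as $t\to\infty$ along every solution of \eqref{eq:cluster} on $[0,\infty)$.
\end{lemma}
\begin{proof}
\textit{Step 1: internal motion.} Let $\bar y$ and $\bar w$ be the averages of the $y_i$ and the $w_i$. The pair forces cancel in the sum, so
\begin{equation}
\label{eq:com}
M\dot{\bar w}=-k_\infty\nu-\frac1m\sum_iF_p(w_i)-Mf^L .
\end{equation}
Put $\hat H=\frac M2\sum_i\abs{w_i-\bar w}^2+U(Y)$. Forces common to all agents do not change $\hat H$, and hence
\[
\frac{d\hat H}{dt}=-D-\Pi,\qquad \Pi=\sum_i(w_i-\bar w)\cdot\bigl(F_p(w_i)-F_p(\bar w)\bigr).
\]
By Lemma \ref{lem:bh}, $\Pi\ge0$. As $U$ is bounded, there is $C_0>0$ such that
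\begin{equation}
\label{eq:internal}
\abs{w_i(t)-\bar w(t)}\le C_0\quad(t\ge0),\qquad \int_0^\infty\Pi\,dt<\infty .
\end{equation}

\textit{Step 2: reduction to bounded $p$.} Suppose that $p_\infty=\infty$. When $\abs{\bar w}\ge4C_0$, we have $\bar w\cdot w_i/\abs{w_i}\ge\abs{w_i}-C_0\ge\abs{\bar w}/2$, and \eqref{eq:com} gives
\[
M\frac d{dt}\abs{\bar w}\le k_\infty+MC_l-\tfrac12p(\abs{\bar w}/2).
\]
The right-hand side is negative for large $\abs{\bar w}$, so all velocities are bounded. Replacing $p(s)$ by $p(\min\{s,S\})$ with $S$ large changes neither the solution nor $\Pi$, and preserves the inequality $p_\infty>MC_l$. We may therefore assume that $p_\infty<\infty$. Then $p(s)\le L_0s$ for some $L_0>0$ and all $s\ge0$. Moreover, the accelerations $\dot w_i$ are bounded, by \eqref{eq:cluster} and \eqref{eq:internal}.

\textit{Step 3: the net force of the internal motion vanishes.} We claim that
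\[
r(t):=F_p(\bar w)-\frac1m\sum_iF_p(w_i)\to0 .
\]
Fix $S>0$ and put $q(s)=p(\min\{s,S\})$. The function $q$ is Lipschitz with some constant $L$, and $p-q$ is non-decreasing. Applying Lemma \ref{lem:bh} to $q$ and to $p-q$, we get
\[
\sum_i\abs{F_q(w_i)-F_q(\bar w)}^2\le L\,\Pi .
\]
The left-hand side is integrable by \eqref{eq:internal}. It is Lipschitz in $t$, because $F_q$ is bounded and Lipschitz and the accelerations are bounded. Hence it tends to zero. Since $\abs{F_p-F_q}\le p_\infty-p(S)$, we obtain $\limsup_{t\to\infty}\abs{r(t)}\le2(p_\infty-p(S))$. Letting $S\to\infty$ proves the claim.

\textit{Step 4: the center of mass falls.} Choose $c$ with $MC_l<c<\min\{k_\infty,p_\infty\}$. By Step 3, for all large $t$,
\[
M\dot{\bar w}=-k_\infty\nu-F_p(\bar w)+e(t),\qquad \abs{e(t)}\le c,
\]
where $e=r-Mf^L$. The function $z=\nu\cdot\bar w$ satisfies $M\dot z\le-(k_\infty-c)+L_0(-z)_+$. Put $\sigma=(k_\infty-c)/(2L_0)$. Then $M\dot z\le-(k_\infty-c)/2$ whenever $z\ge-\sigma$, so $z\le-\sigma$ for all large $t$.

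Choose $v_1>0$ with $p(v_1)>c$, and let
\[
h=\frac M2\max\{\abs{\bar w}^2,v_1^2\}+k_\infty\,\nu\cdot\bar y .
\]
Consider large $t$. If $\abs{\bar w}>v_1$, then $\dot h=\bar w\cdot(e-F_p(\bar w))\le-(p(v_1)-c)v_1$. If $\abs{\bar w}\le v_1$, the first term of $h$ is at its minimum, so its derivative is zero whenever it exists, and $\dot h=k_\infty z\le-k_\infty\sigma$. Thus $h\to-\infty$. Finally,
\[
H=\hat H+m\Bigl(\frac M2\abs{\bar w}^2+k_\infty\,\nu\cdot\bar y\Bigr)\le\hat H(0)+mh. \qedhere
\]
\end{proof}

\section{Criterion for flocking}
\label{sec:criterion}

We first show that, in the absence of a bounded absorbing set, there are solutions that retain a high energy for a long time. We then rule out such solutions by passing to a limit.

\subsection{Solutions that retain their energy}

In this subsection we assume that
\begin{equation}
\label{eq:standing}
k_\infty>0,\qquad c:=MC_l+C_r<p_\infty .
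\end{equation}
Choose $v_*>0$ with $p(v_*)>c$, and put $\theta=1-c/p(v_*)\in(0,1]$ and $b=Ncv_*$. Considering $s\ge v_*$ and $s<v_*$ separately, we see that $(p(s)-c)s\ge\theta p(s)s-cv_*$. Hence \eqref{eq:energy} yields
\begin{equation}
\label{eq:energy-ineq}
\dot E\le b-D-\theta\sum_ip(\abs{w_i})\abs{w_i}.
\end{equation}

\begin{lemma}
\label{lem:slow}
Suppose that \eqref{eq:standing} holds and that there is no bounded absorbing set. Then for every integer $n\ge1$ there is a solution $(X^n,W^n)$ with admissible inputs whose energy $E^n$ satisfies
\begin{equation}
\label{eq:slow}
E^n(0)\ge n,\qquad E^n(t)\ge E^n(0)-1\quad\text{for }0\le t\le n .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that there is no such solution for some $n$. Time shifts of admissible inputs are admissible. So whenever a solution has $E(t_0)\ge n$, its energy drops below $E(t_0)-1$ at some time in $(t_0,t_0+n]$. By iteration, $E(t_1)<n$ for some $t_1\le n\bigl((E(0)-n)_++1\bigr)$.

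Let $t>t_1$ satisfy $E(t)>n$, and let $t_0$ be the last time before $t$ at which $E=n$. Since $E\ge n$ on $[t_0,t]$, we must have $t-t_0\le n$. By \eqref{eq:energy-ineq}, $E(t)\le n+bn$. Therefore the bounded set $\{E\le n+bn\}$ is absorbing, contrary to the assumption.
\end{proof}

\begin{lemma}
\label{lem:apriori}
Suppose that \eqref{eq:standing} holds, and let $(X^n,W^n)$ be solutions with admissible inputs that satisfy \eqref{eq:slow}. Then, for every $T>0$, the sequences $w_i^n$ and $\dot w_i^n$ are bounded in $L^\infty(0,T)$. If $k_\infty=\infty$, so are the sequences $x_i^n$.
\end{lemma}
\begin{proof}
We may assume that $n\ge T\ge2$. By \eqref{eq:energy-ineq} and \eqref{eq:slow},
\[
\int_0^T\Bigl(D^n+\theta\sum_ip(\abs{w^n_i})\abs{w^n_i}\Bigr)dt\le1+bT .
\]
Write $M\dot w_i^n=u^P(x_i^n)+g_i^n$, so that $g_i^n$ collects all the other forces. The conservative pair forces and the inputs are bounded. We also have
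\[
s\le v_*+\frac{p(s)s}{p(v_*)},\qquad p(s)\le p(1)+p(s)s,\qquad a_{ij}\abs{w_{ij}}\le B+a_{ij}\abs{w_{ij}}^2 .
\]
Consequently,
\begin{equation}
\label{eq:L1}
\int_0^T\bigl(\abs{w_i^n}+\abs{g_i^n}\bigr)dt\le C_T,
\end{equation}
where $C_T$ does not depend on $n$. In particular, $\abs{x_i^n(t)-x_i^n(0)}\le C_T$ on $[0,T]$.

Let $k_\infty=\infty$, and suppose that $\abs{x_i^n(0)}\to\infty$ along a subsequence. With $\nu^n=x_i^n(0)/\abs{x_i^n(0)}$, we then have $\nu^n\cdot u^P(x_i^n(t))\to-\infty$ uniformly on $[0,2]$. On the other hand,
\[
M\bigl(x_i^n(2)-2x_i^n(1)+x_i^n(0)\bigr)=\int_0^2(1-\abs{t-1})\bigl(u^P(x_i^n)+g_i^n\bigr)dt .
\]
The left-hand side and the contribution of $g_i^n$ are bounded by \eqref{eq:L1}, which is a contradiction. So $x_i^n$ is bounded in $L^\infty(0,T)$.

It follows that $u^P(x_i^n)$ is bounded in $L^\infty(0,T)$, whether $k_\infty$ is finite or not. By \eqref{eq:L1}, both $w_i^n$ and $\dot w_i^n$ are bounded in $L^1(0,T)$. Hence $w_i^n$ is bounded in $L^\infty(0,T)$, and by \eqref{eq:model} so is $\dot w_i^n$.
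\end{proof}

\subsection{Boundedness of solutions}

We can now state and prove the criterion.

\begin{theorem}
\label{thm:main}
Suppose that Assumptions \ref{as:inputs} and \ref{as:monotone} hold.
\begin{enumerate}[(i)]
\item For $C_r=0$, the group exhibits uniform approximate flocking if and only if
\begin{equation}
\label{eq:criterion}
\min\{k_\infty,p_\infty\}>MC_l .
\end{equation}
\item If \eqref{eq:criterion} holds, the group exhibits uniform approximate flocking for all sufficiently small $C_r>0$. If in addition $k_\infty=\infty$, it does so for every $C_r<p_\infty-MC_l$.
\item Let $C_r=0$. If $k_\infty<MC_l$, then every solution is unbounded when $f^L$ is a constant vector of length $C_l$. If $p_\infty<MC_l$, then there is an unbounded solution for some continuous admissible $f^L$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (ii), which implies the sufficiency in (i).

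\textit{Part (ii) for $k_\infty=\infty$.} Let $C_r<p_\infty-MC_l$, and suppose that there is no bounded absorbing set. Lemma \ref{lem:slow} gives solutions with $E^n(0)\to\infty$. By Lemma \ref{lem:apriori} their initial states are bounded, which is impossible.

\textit{Part (ii) for $k_\infty<\infty$.} Suppose that the statement is false, and let $N\ge1$ be the least number of agents for which no $C_r>0$ admits a bounded absorbing set. Fix $\rho\in(0,p_\infty-MC_l)$. For each $n$, Lemma \ref{lem:slow} with $C_r=\rho/n$ gives a solution $(X^n,W^n)$ that satisfies \eqref{eq:slow}. Lemma \ref{lem:apriori} applies to this sequence with $C_r=\rho$.

Give the leader the index $0$ and put $x_0^n=0$. After passing to a subsequence, we may assume the following:
\begin{itemize}
\item each $w_i^n$ converges locally uniformly on $[0,\infty)$ to a function $w_i$;
\item the accelerations of the leader converge weakly-$*$ in $L^\infty(0,\infty)$ to a function $f^L$, which satisfies $\abs{f^L}\le C_l$;
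\item for $0\le i,j\le N$, the sequence $x_i^n(0)-x_j^n(0)$ either converges or tends to infinity in norm.
\end{itemize}
Call $i$ and $j$ equivalent if the last sequence converges. Let $I_0$ be the set of agents equivalent to the leader, and let $I_1,\dots,I_J$ be the other classes. Since $E^n(0)\to\infty$ while $W^n(0)$ and $U$ are bounded, we have $J\ge1$ and $\abs{I_0}<N$.

For $1\le\alpha\le J$, let $z_\alpha^n$ be the initial position of one fixed member of $I_\alpha$. Then $\abs{z_\alpha^n}\to\infty$, and we may assume that $z^n_\alpha/\abs{z^n_\alpha}\to\nu_\alpha$. For $i\in I_\alpha$, locally uniformly in $t$, the functions $x_i^n-z_\alpha^n$ converge to some $y_i$, and $u^P(x_i^n)\to-k_\infty\nu_\alpha$. Hence
\begin{equation}
\label{eq:potential-limit}
\Phi(x_i^n(t))-\Phi(x_i^n(0))=-\int_0^tu^P(x_i^n)\cdot w_i^n\,d\tau\to k_\infty\,\nu_\alpha\cdot\bigl(y_i(t)-y_i(0)\bigr).
\end{equation}
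For $i\in I_0$, the positions $x_i^n$ themselves converge locally uniformly.

On any bounded time interval, agents from different classes do not interact once $n$ is large. We can therefore pass to the limit in the integrated form of \eqref{eq:model}. The agents of $I_0$ converge to a solution of \eqref{eq:model} with $\abs{I_0}$ agents and no disturbances. Denote its energy by $E_0$, with $E_0=0$ if $I_0$ is empty. For $\alpha\ge1$, the translated class $I_\alpha$ converges to a solution of \eqref{eq:cluster} with $\nu=\nu_\alpha$. Denote its energy by $H_\alpha$. By \eqref{eq:slow} and \eqref{eq:potential-limit}, for every $t\ge0$,
\[
-1\le\lim_{n\to\infty}\bigl(E^n(t)-E^n(0)\bigr)=E_0(t)-E_0(0)+\sum_{\alpha=1}^J\bigl(H_\alpha(t)-H_\alpha(0)\bigr).
\]
The function $E_0$ is bounded by the minimality of $N$, and each $H_\alpha$ tends to $-\infty$ by Lemma \ref{lem:fall}. This contradiction proves (ii).

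\textit{Necessity in (i).} If all agents follow the same path $x(t)$, the pair forces vanish and \eqref{eq:model} becomes
\begin{equation}
\label{eq:single}
M\ddot x=u^P(x)+u^V(\dot x)-Mf^L .
\end{equation}
Let $R>0$ be arbitrary. If $k_\infty\le MC_l$, take a constant $x$ with $\abs x=R$, and let $Mf^L=u^P(x)$. If $p_\infty\le MC_l$, let $x$ run along a circle of radius $R$ about the origin with speed $(Rk(R)/M)^{1/2}$, and let $Mf^L=u^V(\dot x)$. In both cases $f^L$ is smooth and admissible, \eqref{eq:single} holds, and $\abs{x(t)}=R$ for all $t$. So no bounded set is absorbing.

\textit{Part (iii).} Let $k_\infty<MC_l$ and $f^L=-C_l\nu$ with $\abs\nu=1$. Suppose that some solution is bounded. By \eqref{eq:energy},
\[
\frac d{dt}\Bigl(E-MC_l\sum_i\nu\cdot x_i\Bigr)\le-\sum_ip(\abs{w_i})\abs{w_i},
\]
so each $p(\abs{w_i})\abs{w_i}$ is integrable on $[0,\infty)$. Since $p(s)\le p(\varepsilon)+p(s)s/\varepsilon$ for every $\varepsilon>0$, the time average of $p(\abs{w_i})$ tends to zero. But
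\[
M\frac d{dt}\sum_i\nu\cdot w_i\ge N(MC_l-k_\infty)-\sum_ip(\abs{w_i}),
\]
so the velocities are unbounded, a contradiction.

Now let $\varepsilon=MC_l-p_\infty>0$. Work in a plane through the origin, and let $x^\perp$ be the rotation of $x$ by a right angle. Solve
\[
M\ddot x=u^P(x)+\varepsilon x^\perp/\abs x
\]
with initial data for which the angular momentum $\Lambda=Mx^\perp\cdot\dot x$ is positive. We have $\dot\Lambda=\varepsilon\abs x$, and therefore $M\abs x\abs{\dot x}\ge\Lambda(0)$. The derivative of $\frac M2\abs{\dot x}^2+\Phi(x)$ is at most $\varepsilon\abs{\dot x}$. So on bounded time intervals the solution stays bounded and $x$ stays away from the origin, and the solution is global. If it were bounded, $\abs x$ would have a positive lower bound and $\Lambda$ would tend to infinity, which is absurd. This solution satisfies \eqref{eq:single} with the admissible input given by $Mf^L=u^V(\dot x)-\varepsilon x^\perp/\abs x$.
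\end{proof}

\begin{remark}
Coinciding agents are only a convenience in the proof of necessity. States with distinct positions are dense, and solutions depend continuously on the initial state over finite times. Hence, if a bounded set absorbed all bounded sets of such states, its closure would be absorbing.
\end{remark}

\begin{example}
Consider saturated forces with dead zones,
\[
k(s)=\min\{\alpha(s-r_0)_+,k_\infty\},\qquad p(s)=\min\{\beta(s-v_0)_+,p_\infty\},
\]
and let $C_r=0$. If both saturation levels exceed $MC_l$, the group exhibits uniform approximate flocking for all gains $\alpha,\beta>0$, all thresholds $r_0,v_0\ge0$ and all $N$, $A$, $B$. Forces with $k_\infty=p_\infty=\infty$, such as $k(s)=\ln(1+s)$ and $p(s)=e^s-1$, give uniform approximate flocking for all $C_l$ and $C_r$. None of these forces is approximately linear.
\end{example}

The system is non-autonomous, so the appropriate attractor is the uniform one. Its construction is standard \cite{cv}, and uses only that the forces are locally Lipschitz.

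\begin{corollary}
\label{cor:attractor}
Suppose that a bounded absorbing set exists, as it does under the conditions of Theorem \ref{thm:main}(ii). Let $\mathcal A$ consist of the values at $t=0$ of all solutions that are defined and bounded on $\R$ and have admissible inputs. Then $\mathcal A$ is non-empty and compact, and it attracts every bounded set uniformly with respect to the inputs.
\end{corollary}
\begin{proof}
Let $\mathcal B$ be a closed absorbing ball. Every solution bounded on $\R$ stays in $\mathcal B$. Consider any sequence of solutions that stay in $\mathcal B$ on $[-T_n,\infty)$, where $T_n\to\infty$. They are uniformly Lipschitz, and the inputs enter \eqref{eq:model} linearly. By the Arzel\`a--Ascoli theorem and weak-$*$ compactness of the inputs, a subsequence converges locally uniformly to a solution that is bounded on $\R$ and has admissible inputs. This shows that $\mathcal A$ is closed. Now take solutions that start in a bounded set and shift them by times $t_n\to\infty$. The same argument shows that their values at $t_n$ have a subsequence converging to a point of $\mathcal A$. This proves the remaining claims.
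\end{proof}

\section{Size of the flock}
\label{sec:size}

We now return to the approximately linear forces of \cite{dp} and estimate the absorbing set. In this section the following assumption replaces Assumption \ref{as:monotone}, so the forces need not be radial or monotone.

\begin{assumption}
\label{as:linear}
There are $K_p,K_v>0$ and $C_p,C_v\ge0$ such that $\abs{u^P(y)+K_py}\le C_p$ and $\abs{u^V(y)+K_vy}\le C_v$ for all $y\in\R^d$.
\end{assumption}

The right-hand side of \eqref{eq:model} then grows at most linearly, so solutions are global.

\subsection{Spreading under short-range exchange}

The next lemma concerns real numbers that exchange amounts in pairs, subject to one rule: a number cannot gain from another that lies at least $\delta$ below it. For large $N$ the fastest such exchange resembles the equation $\partial_t\varrho=\partial_\xi^2(\varrho^2)$ with mass $N$, whose Barenblatt solution has width of order $(Nt)^{1/3}$. This analogy only motivates the function $Z$ in the proof.

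\begin{lemma}
\label{lem:spread}
Let $\beta>0$, and let $g,\delta\ge0$ be continuous on $[0,T]$. Suppose that the absolutely continuous functions $\xi_1,\dots,\xi_N$ satisfy
\[
\dot\xi_i\le g+\sum_{j\ne i}q_{ij},\qquad q_{ij}=-q_{ji},\qquad q_{ij}\le\beta(\delta-\xi_i+\xi_j)_+ .
\]
Then
\[
\max_i\xi_i(T)\le\max_i\xi_i(0)+\int_0^Tg\,dt+\Bigl(18\beta(N-1)\int_0^T\delta^3\,dt\Bigr)^{1/3}.
\]
\end{lemma}
\begin{proof}
Fix $\lambda>0$. For non-empty $I\subseteq\{1,\dots,N\}$, put
\[
Z_I=\frac1{\abs I}\sum_{i\in I}\xi_i+\lambda\sqrt{\abs I},\qquad Z=\max_IZ_I .
\]
The function $Z$ is absolutely continuous, and
\begin{equation}
\label{eq:Z}
\max_i\xi_i+\lambda\le Z\le\max_i\xi_i+\lambda\sqrt N .
\end{equation}
Fix a time in $(0,T)$ at which $Z$ and all $\xi_i$ are differentiable and the hypotheses hold. Let $I$ be a maximizing set, and let $n=\abs I$. Then $\dot Z=\dot Z_I$, because $Z-Z_I$ has a minimum at this time. Relabel the indices so that $\xi_1\ge\dots\ge\xi_N$ and $I=\{1,\dots,n\}$. The exchanges inside $I$ cancel, so
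\begin{equation}
\label{eq:Zdot}
\dot Z\le g+\frac\beta n\sum_{i\le n<j}(\delta-\xi_i+\xi_j)_+=g+\frac\beta n\int_0^\delta P(\tau)\,d\tau,
\end{equation}
where $P(\tau)$ is the number of pairs $i\le n<j$ with $\xi_i-\xi_j<\tau$.

To estimate $P$, let $S_m=\xi_1+\dots+\xi_m$, $S_0=0$, and $\psi(s)=s^{3/2}$. By the definition of $Z$, we have $S_m\le mZ-\lambda\psi(m)$ for $0\le m\le N$, with equality for $m=n$. For $i\le n<j$, this gives
\begin{align*}
\xi_i&\ge\frac{S_n-S_{i-1}}{n-i+1}\ge Z-\lambda\frac{\psi(n)-\psi(i-1)}{n-i+1},\\
\xi_j&\le\frac{S_j-S_n}{j-n}\le Z-\lambda\frac{\psi(j)-\psi(n)}{j-n}.
\end{align*}
The second difference quotient of $\psi$ exceeds the first by $\frac12(j-i+1)\psi''(\zeta)$ for some $\zeta\in(i-1,j)$. Since $\psi''(\zeta)\ge\frac34j^{-1/2}$, we obtain
\begin{equation}
\label{eq:gap}
\xi_i-\xi_j\ge\frac{3\lambda}8\,\frac{j-i+1}{\sqrt j}.
\end{equation}

Suppose that $P(\tau)>0$, and let $s$ be the largest value of $j-i+1$ among the pairs counted by $P(\tau)$. For the corresponding pair $j\le n+s$, so \eqref{eq:gap} gives $s^2/(n+s)\le64\tau^2/(9\lambda^2)$. For each $h\in\{1,\dots,s-1\}$, there are at most $\min\{n,h\}$ pairs $i\le n<j$ with $j-i=h$. Therefore
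\[
P(\tau)\le\int_0^s\min\{n,h\}\,dh\le\frac98\,\frac{ns^2}{n+s}\le\frac{8n\tau^2}{\lambda^2}.
\]
For the middle inequality, note that if $s\le n$, the integral equals $s^2/2\le ns^2/(n+s)$. If $s>n$, it equals $n(s-n/2)$, and the inequality reduces to $(s-2n)^2\ge0$.

Substituting into \eqref{eq:Zdot}, we get $\dot Z\le g+8\beta\delta^3/(3\lambda^2)$ almost everywhere. By \eqref{eq:Z} and the inequality $\sqrt N-1\le\sqrt{N-1}$,
\[
\max_i\xi_i(T)\le\max_i\xi_i(0)+\int_0^Tg\,dt+\lambda\sqrt{N-1}+\frac{8\beta}{3\lambda^2}\int_0^T\delta^3\,dt .
\]
It remains to use $\inf_{\lambda>0}(a\lambda+b\lambda^{-2})=3(a^2b/4)^{1/3}$ for $a,b\ge0$.
\end{proof}

\subsection{Explicit bounds}

Let $G$ be the impulse response of a single agent under linear feedback:
\[
MG''+K_vG'+K_pG=0,\qquad G(0)=0,\quad G'(0)=1/M .
\]
Put $\gamma_0=G$, $\gamma_1=G'$ and $\eta_\ell=M\gamma_\ell'+K_v\gamma_\ell$ for $\ell=0,1$. These four functions decay exponentially and depend only on $M$, $K_p$ and $K_v$. We write $\norm{\cdot}_s$ for the norm of $L^s(0,\infty)$. For $\kappa\ge0$, let
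\[
\omega(\kappa)=\sup_{s\ge0}\bigl(As\abs{w_C(s)}-\kappa Bw_D(s)\bigr)_+ .
\]
This is the largest amount by which the conservative pair force exceeds the viscous force at relative speed $\kappa$.

\begin{theorem}
\label{thm:bounds}
Suppose that Assumptions \ref{as:inputs} and \ref{as:linear} hold. Let $\kappa\ge0$ and $C_F=C_p+C_v+MC_l+C_r$. For $\ell=0,1$, put $\delta_\ell=M\kappa\abs{\gamma_\ell}+r_D\abs{\eta_\ell}$ and
\[
R_\ell=\bigl(C_F+(N-1)\omega(\kappa)\bigr)\norm{\gamma_\ell}_1+\Bigl(\frac{18(N-1)B}M\Bigr)^{1/3}\norm{\delta_\ell}_3 .
\]
Then every solution of \eqref{eq:model} satisfies, for all $i$ and all $t\ge0$,
\begin{enumerate}[(i)]
\item $\abs{x_i(t)}\le R_0+\abs{\eta_0(t)}\max_j\abs{x_j(0)}+M\abs{\gamma_0(t)}\max_j\abs{w_j(0)}$;
\item $\abs{w_i(t)}\le R_1+\abs{\eta_1(t)}\max_j\abs{x_j(0)}+M\abs{\gamma_1(t)}\max_j\abs{w_j(0)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
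Let $\tilde f_{ij}$ be the point nearest to $f_{ij}^C$ in the closed ball of radius $\kappa a_{ij}$ about the origin. Then $\tilde f_{ij}=-\tilde f_{ji}$, $\abs{\tilde f_{ij}}\le\kappa a_{ij}$ and $\abs{f^C_{ij}-\tilde f_{ij}}\le\omega(\kappa)$. Along the given solution, \eqref{eq:model} takes the form
\[
M\dot w_i+K_vw_i+K_px_i=\sum_{j\ne i}\bigl(\tilde f_{ij}-a_{ij}w_{ij}\bigr)+e_i(t),\qquad\abs{e_i}\le C_F+(N-1)\omega(\kappa).
\]

Fix $T>0$, a unit vector $\nu$ and $\ell\in\{0,1\}$. In what follows, $\gamma$, $\eta$ and $\delta$ stand for the values of $\gamma_\ell$, $\eta_\ell$ and $\delta_\ell$ at $T-t$. Define
\[
\xi_i(t)=\nu\cdot\bigl(M\gamma\,w_i(t)+\eta\,x_i(t)\bigr),\qquad0\le t\le T .
\]
Since $\eta_\ell'=-K_p\gamma_\ell$ and $\eta_\ell-M\gamma_\ell'=K_v\gamma_\ell$, we have
\[
\dot\xi_i=\gamma\,\nu\cdot(M\dot w_i+K_vw_i+K_px_i)=\gamma\,\nu\cdot e_i+\sum_{j\ne i}q_{ij},
\]
where $q_{ij}=\gamma\,\nu\cdot(\tilde f_{ij}-a_{ij}w_{ij})=-q_{ji}$. We eliminate the relative velocity by means of the identity $M\gamma\,\nu\cdot w_{ij}=\xi_i-\xi_j-\eta\,\nu\cdot x_{ij}$. As $0\le a_{ij}\le B$, and $a_{ij}=0$ unless $\abs{x_{ij}}<r_D$, this gives
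\[
q_{ij}=\gamma\,\nu\cdot\tilde f_{ij}+\frac{a_{ij}}M\bigl(\eta\,\nu\cdot x_{ij}-\xi_i+\xi_j\bigr)
\le\frac{a_{ij}}M(\delta-\xi_i+\xi_j)\le\frac BM(\delta-\xi_i+\xi_j)_+ .
\]
Apply Lemma \ref{lem:spread} with $\beta=B/M$ and $g=(C_F+(N-1)\omega(\kappa))\abs\gamma$. It yields
\[
\xi_i(T)\le R_\ell+\abs{\eta_\ell(T)}\max_j\abs{x_j(0)}+M\abs{\gamma_\ell(T)}\max_j\abs{w_j(0)} .
\]
For $\ell=0$ we have $\gamma_0(0)=0$ and $\eta_0(0)=1$, so $\xi_i(T)=\nu\cdot x_i(T)$. For $\ell=1$ we have $M\gamma_1(0)=1$ and $\eta_1(0)=-K_pG(0)=0$, so $\xi_i(T)=\nu\cdot w_i(T)$. Taking the supremum over $\nu$ proves (i) and (ii).
\end{proof}

\begin{corollary}
\label{cor:orders}
Under Assumptions \ref{as:inputs} and \ref{as:linear}, the attractor $\mathcal A$ exists, and $\abs{x_i}\le R_0$, $\abs{w_i}\le R_1$ on it. As $N\to\infty$ with the other data fixed, $\kappa$ can be chosen so that both $R_0$ and $R_1$ are
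\begin{enumerate}[(i)]
\item $O(N)$ in all cases;
\item $O(N^{2/3})$ if $w_D=w_C^2$;
\item $O(N^{1/3})$ if $w_D>0$ on $[0,r_C]$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement follows from Theorem \ref{thm:bounds} and Corollary \ref{cor:attractor}. For (i), take $\kappa=0$ and note that $\omega(0)\le Ar_C$. For (ii), use $\omega(\kappa)\le A^2r_C^2/(4\kappa B)$ with $\kappa=N^{1/3}$. For (iii), take $\kappa=Ar_C/(B\min_{[0,r_C]}w_D)$, so that $\omega(\kappa)=0$.
\end{proof}

\begin{remark}
Case (iii) applies whenever $r_C<r_D$ and $w_D$ is positive below its cut-off distance. The simulations in \cite{dp} use $r_D=5r_C$. In the mean-field scaling, where $A$ and $B$ are proportional to $1/N$, the bounds with $\kappa=0$ are uniform in $N$ for arbitrary weights. The norms $\norm{\gamma_\ell}_1$ are the known optimal constants for one linear oscillator \cite[Theorems C and 3.1]{gggh}. Namely, $\norm{\gamma_1}_1<2/K_v$, while $\norm{\gamma_0}_1=1/K_p$ if $K_v^2\ge4MK_p$, and
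\[
\norm{\gamma_0}_1=\frac1{K_p}\coth\frac{\pi K_v}{2\sqrt{4MK_p-K_v^2}}
\]
otherwise. In particular, nothing singular happens at critical damping.
\end{remark}

\begin{remark}
\label{rem:constants}
Our constants are not always smaller than those stated in \cite[Theorem 3]{dp}, because the latter fail for some parameters. Take $N=M=1$ and linear forces with $K_p=K_v=1/2$. Both ultimate bounds stated there reduce to $4C_l/\sqrt7<2C_l$. However, a constant acceleration of length $C_l$ gives $\abs{x_1}\to2C_l$, and $f^L(t)=C_l\cos(t/\sqrt2)\,\nu$ with $\abs\nu=1$ gives $\limsup\abs{w_1}=2C_l$. A sinusoidal acceleration also shows that $w_i$ need not tend to zero at critical damping, as is asserted in \cite[Theorem 4(ii)]{dp}. Theorem \ref{thm:bounds} confirms the qualitative conclusion of \cite{dp} that an absorbing ball exists.
\end{remark}

\subsection{Lower bounds}

We close by testing Theorem \ref{thm:bounds} on linear feedback.

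\begin{theorem}
\label{thm:lower}
Let $u^P(y)=-K_py$ and $u^V(y)=-K_vy$ with $K_p,K_v>0$, let $C_r=0$, and suppose that $w_C>0$ on $[0,r_C)$. Let $\rho_0(N)$ and $\rho_1(N)$ be the largest values of $\max_i\abs{x_i}$ and $\max_i\abs{w_i}$ on $\mathcal A$. There is $c_0>0$, independent of $N$, such that
\begin{enumerate}[(i)]
\item $\rho_\ell(N)\ge MC_l\norm{\gamma_\ell}_1$ for $\ell=0,1$ and all $N$;
\item $\rho_0(N)\ge c_0N^{1/3}$ for all large $N$;
\item if $r_D<r_C$, then $\rho_1(N)\ge c_0N^{1/2}$ for all large even $N$.
\end{enumerate}
In particular, $\rho_0(N)$ is of exact order $N^{1/3}$ if $w_D>0$ on $[0,r_C]$.
\end{theorem}
\begin{proof}
Fix a unit vector $\nu$.

(i) Start from $X=W=0$, and take $f^L(t)=-C_l\operatorname{sign}(\gamma_\ell(T-t))\,\nu$ on $[0,T]$. The agents move together. At time $T$, their position (for $\ell=0$) or velocity (for $\ell=1$) has length $MC_l\int_0^T\abs{\gamma_\ell}\,dt$. Let $T\to\infty$ and use the uniform attraction in Corollary \ref{cor:attractor}.

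(ii) The function
\[
\mathcal E(s_1,\dots,s_N)=\frac{K_p}2\sum_is_i^2+\sum_{i<j}\phi(\abs{s_i-s_j})
\]
is $C^1$ and coercive on $\R^N$. If $(s_i)$ is a minimizer, then $x_i=s_i\nu$, $w_i=0$ is an equilibrium of \eqref{eq:model} for $f^L=0$, and so belongs to $\mathcal A$. Among the points $iN^{-2/3}$, $1\le i\le N$, at most $r_CN^{5/3}$ pairs are closer than $r_C$. Hence
\[
\min\mathcal E\le\bigl(K_p/2+r_C\phi(0)\bigr)N^{5/3}.
\]
Let $R=\max_i\abs{s_i}$ for the minimizer. Cover $[-R,R]$ by $m\le4R/r_C+1$ disjoint intervals of length $r_C/2$. By the Cauchy--Schwarz inequality, at least $\frac12(N^2/m-N)$ pairs share an interval. Each of them contributes at least $\phi(r_C/2)>0$ to $\mathcal E$, and all other terms are non-negative. Thus $N^2/m\le CN^{5/3}$ with $C$ independent of $N$. So $4R/r_C+1\ge N^{1/3}/C$, which proves (ii).

(iii) Let $f^L=0$, and place $N/2$ agents at each of the points $\pm y(t)\nu/2$. Then \eqref{eq:model} reduces to
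\[
M\ddot y=\bigl(NAw_C(\abs y)-K_p\bigr)y-\bigl(NBw_D(\abs y)+K_v\bigr)\dot y .
\]
Fix $r\in(r_D,r_C)$, put $\mu=\frac A2\min_{[0,r]}w_C>0$, and let $N\ge K_p/\mu$. Take $y(0)=\varepsilon\in(0,r_D)$ and $\dot y(0)=0$. The first term on the right is at least $N\mu y$ for $0\le y\le r$. So until $y$ reaches $r$, we have $\dot y>0$ for $t>0$, and $M\ddot y\ge N\mu\varepsilon-(NB+K_v)\dot y$. Hence $y$ reaches $r$ in finite time.

During the passage from $r_D$ to $r$ we have $M\ddot y\ge N\mu r_D-K_v\dot y$. Let $V$ be the largest value of $\dot y$ in this passage. Multiplying by $\dot y$ and integrating gives
\[
\tfrac12MV^2\ge(r-r_D)(N\mu r_D-K_vV).
\]
For large $N$, the speed $V/2$ of the agents is therefore at least $c_0N^{1/2}$, with $c_0>0$ independent of $N$ and $\varepsilon$. Since $y=0$ is an equilibrium, the time at which the passage begins tends to infinity as $\varepsilon\to0$. The initial states form a bounded set, so Corollary \ref{cor:attractor} gives (iii).
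\end{proof}

The equilibrium in (ii) is collinear. It determines the worst case over all initial states, and we make no claim about the size of a typical flock.

\section{Conclusion}

For radial feedback forces of non-decreasing magnitude and no disturbances, uniform approximate flocking is decided by two numbers. Each of the two forces must be able to exceed the inertial force $MC_l$ caused by the leader's maneuvers. Gains, dead zones, growth rates and interactions have no effect on whether a bounded absorbing set exists. For approximately linear forces we bounded the deviations of every agent explicitly. When the viscous weight is positive on the closed range of the conservative force, the radius of the flock is $O(N^{1/3})$, and this order is attained for linear feedback with repulsion.

Several quantitative questions remain open. For saturated position feedback, our proof gives neither the radius of the absorbing set nor the largest admissible disturbance. When the repulsion reaches farther than the viscosity, there is a gap between the lower bound $N^{1/2}$ and the upper bound $N$ for the velocity deviations.

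\appendix

\section{Proof of Lemma \ref{lem:bh}}
\label{app:bh}

Let $s=\abs v$ and $t=\abs w$. Let $\vartheta$ be the angle between $v$ and $w$, chosen arbitrarily if one of them is zero. Expanding the products gives
\begin{align*}
(v-w)\cdot(F_q(v)-F_q(w))&=(s-t)(q(s)-q(t))+(1-\cos\vartheta)\bigl(sq(t)+tq(s)\bigr),\\
\abs{F_q(v)-F_q(w)}^2&=(q(s)-q(t))^2+2(1-\cos\vartheta)\,q(s)q(t).
\end{align*}
Both terms on the right of the first line are non-negative. If $q$ is $L$-Lipschitz, then $(q(s)-q(t))^2\le L(s-t)(q(s)-q(t))$. Also $q(s)\le Ls$ and $q(t)\le Lt$, so $2q(s)q(t)\le L(sq(t)+tq(s))$. Comparing the two lines term by term proves the inequality. The Lipschitz bound for $F_q$ follows by the Cauchy--Schwarz inequality. \qed

\end{document}
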